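# The fractional exponents of the level-set value function for overlapping group sparse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set methods solve least-squares constrained sparse optimization problems by finding a root of $\varphi(\lambda)=\varrho$, where $\varphi(\lambda)$ is the residual norm of a regularized problem. Li, Sun, and Yuan proved that $\varphi$ is piecewise $C^k$ for every $k$ when the regularizer is a polyhedral gauge. We show that for the overlapping group Lasso the one-sided expansions of $\varphi$ can contain fractional powers, and we determine which power can come first. A non-integer $\alpha$ is the first fractional exponent of some instance if and only if it is rational and the fractional part of $2^k\alpha$ is at most $(\alpha-1)/2$ for every integer $k\ge0$. Thus all exponents exceed $2$, every non-integer rational above $3$ occurs, and the closure of the exponents in between is a null set of Hausdorff dimension one. The condition is necessary for a class of gauges that includes all sums of Euclidean norms of linear maps. For these gauges, $\varphi$ is piecewise $C^2$ and the secant method converges 3-step Q-quadratically without any nondegeneracy assumption, although the residual vector need not be strongly semismooth.

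## 1. Introduction

We study the problem
$$
\min_{x\in\mathbb R^n}\ \{p(x)\mid \|Ax-b\|\le\varrho\},\tag{CP}
$$
where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $0<\varrho<\|b\|$, and $p$ is a closed gauge function. The level-set method of [7] reduces (CP) to a sequence of regularized problems
$$
\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\lambda p(x),\qquad\lambda>0.
$$
All solutions $x(\lambda)$ have the same residual $y(\lambda):=b-Ax(\lambda)$, and the method looks for a root of
$$
\varphi(\lambda):=\|y(\lambda)\|=\varrho.\tag{1.1}
$$
We keep the standing assumptions of Li, Sun, and Yuan [6]. The number $\lambda_\infty:=\inf\{\nu\ge0\mid A^Tb\in\nu\,\partial p(0)\}$ is positive and finite, the KKT systems of the regularized problems are solvable, and (1.1) has a root $\lambda^*$, which then lies in $(0,\lambda_\infty)$.

The speed of root finding depends on the smoothness of $\varphi$ at $\lambda^*$. For polyhedral $p$, it is shown in [6] that $\varphi$ is piecewise $C^k$ for all $k$ and that the secant method converges 3-step Q-quadratically. For other semialgebraic gauges, [6] obtains $\gamma$-order semismoothness from [3] with an unspecified $\gamma>0$, and strong semismoothness under a nondegeneracy condition. Ma, Ma, and Sun [8] have since proved that the Clarke Jacobian of $\varphi$ is always positive on $(0,\lambda_\infty)$. Their strong semismoothness result, for the nuclear norm, again requires nondegeneracy. Chen, Ma, and Sun [4] showed that the underlying metric projections can have arbitrarily low order of semismoothness, even for sets described by second-order cones. Work on regularization paths, such as [5, 14], establishes smoothness away from exceptional points but does not determine its order at those points.

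If $p$ is semialgebraic, then $\varphi(\bar\lambda\pm t)$ is a convergent series in rational powers of $t$ for small $t>0$. We call its smallest non-integer exponent the *first fractional exponent*. This number determines both the order of semismoothness and the order of piecewise smoothness. In these terms, [6, Theorem 4.2] says that polyhedral gauges have no fractional exponents. We ask:

> Which numbers occur as the first fractional exponent of $\varphi$ for group sparse regularizers?

The answer is the set
$$
\mathcal E:=\Big\{\alpha\in\mathbb Q\setminus\mathbb Z\ \Big|\ \operatorname{frac}(2^k\alpha)\le\frac{\alpha-1}{2}\ \text{ for all integers }k\ge0\Big\},\tag{1.2}
$$
where $\operatorname{frac}(a):=a-\lfloor a\rfloor$. For example, $9/4$, $7/3$, $5/2$ and $13/5$ belong to $\mathcal E$, whereas $3/2$, $11/5$ and $12/5$ do not.

Our contributions are as follows.

1. We prove that every finite first fractional exponent of $\varphi$ lies in $\mathcal E$ when $\partial p(0)$ is a linear image of a set defined by convex quadratic inequalities (Assumption A below). This covers the overlapping, sparse and latent group Lasso, isotropic total variation, and convex clustering, with arbitrary $A$ and $b$.
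2. We realize every $\alpha\in\mathcal E$ at the root of (1.1) for an overlapping group Lasso with three observations, unit weights, and groups of size at most three.
3. For the gauges in item 1, we deduce that $\varphi$ is piecewise $C^2$, hence strongly semismooth, and that $y(\cdot)$ is $\frac12$-order semismooth. Neither the $2$ nor the $\frac12$ can be increased. The 3-step Q-quadratic rate of [6] therefore holds for all these gauges, including instances where it cannot be derived from strong semismoothness of the residual.

Puiseux expansions are a familiar tool in semialgebraic optimization. For example, Basu and Mohammad-Nezhad [1] bound the denominators of the exponents of semidefinite central paths. The exponents $2^{-k}$ are familiar from the error bounds of Wang and Pang [15] and Sturm [12]. Our examples borrow the chain of repeated squarings used in that literature and in [4]. We add links that multiply by the parameter, and we close the chain into a loop. The inequality in (1.2) is a form of the shift-maximality condition in Parry's theory of $\beta$-expansions [10], and sets of this kind have been studied in dynamics [9, 13]. We are not aware of an earlier appearance of this condition in sensitivity analysis.

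Section 2 collects facts about Puiseux series and the set $\mathcal E$. Section 3 proves necessity, and Section 4 gives the constructions. Section 5 treats the secant method, and Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\Pi_Q$ is the metric projector onto a closed convex set $Q$. All asymptotic statements refer to $t\downarrow0$. The letter $C$ denotes positive constants independent of $t$, which may change from line to line. We write $f\asymp g$ if $g/C\le f\le Cg$.

## 2. Preliminaries

We use two standard facts of semialgebraic geometry [2]. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. Also, every semialgebraic map $f:(0,\varepsilon)\to\mathbb R^n$ is given, for small $t$, by an absolutely convergent Puiseux series
$$
f(t)=\sum_\beta f_\beta t^\beta .
$$
The exponents are rational, bounded below, and have a common denominator. The series can be differentiated term by term.

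Let $\operatorname{ord}f$ be the least $\beta$ with $f_\beta\ne0$, and let $\chi(f)$ be the least non-integer such $\beta$. Both are $+\infty$ if there is no such exponent. A scalar series is nonpositive for small $t$ if and only if it is zero or its leading coefficient is negative.

For $f$ defined near $\bar\lambda$, its first fractional exponents at $\bar\lambda$ are
$$
\chi^\pm(f,\bar\lambda):=\chi\big(t\mapsto f(\bar\lambda\pm t)\big).
$$
If $f$ is bounded and $\alpha\notin\mathbb Z$, then $\chi(f)=\alpha$ if and only if $\|f-h\|\asymp t^\alpha$ for some $h$ analytic at $0$. Hence $\chi$ is unchanged by adding an analytic function, by multiplying by a nonvanishing analytic function, and by analytic changes of coordinates in the argument or the value.

Let $0<\gamma\le1$. A locally Lipschitz function $f$ of one variable is *$\gamma$-order semismooth* at $\bar\lambda$ if it has one-sided derivatives there and
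$$
f(\bar\lambda+h)-f(\bar\lambda)-Vh=O(|h|^{1+\gamma})
$$
for all $V$ in the Clarke Jacobian $\partial f(\bar\lambda+h)$. The case $\gamma=1$ is *strong semismoothness*. A function is *piecewise $C^k$* if it is locally a continuous selection of finitely many $C^k$ functions.

**Lemma 2.1.** *Let $f$ be semialgebraic and Lipschitz near $\bar\lambda$, and let $\chi:=\min\{\chi^+(f,\bar\lambda),\chi^-(f,\bar\lambda)\}$. Then:*

(i) *$f$ is $\gamma$-order semismooth at $\bar\lambda$ if and only if $\chi\ge1+\gamma$;*

(ii) *$f$ is piecewise $C^k$ near $\bar\lambda$ if and only if $\chi>k$.*

*Proof.* The function $f$ is analytic in a punctured neighborhood of $\bar\lambda$, and its expansions have no exponent in $(0,1)$. For $h=\pm t$,
$$
f(\bar\lambda+h)-f(\bar\lambda)-f'(\bar\lambda+h)h=\sum_{\beta>1}(1-\beta)f_\beta t^\beta ,
$$
which gives (i).

If $\chi>k$, each one-sided restriction of $f$ is $C^k$ up to $\bar\lambda$ and can be extended by its Taylor polynomial. Conversely, if $f$ is piecewise $C^k$, then on each side it agrees with a single $C^k$ function along a sequence tending to $\bar\lambda$. Taylor's formula along that sequence excludes a first fractional exponent below $k$. ∎

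We next describe $\mathcal E$. Part (iii) below is essentially known from the study of the doubling map [9, 13], and we include a proof for convenience.

**Proposition 2.2.**

(i) *$\mathcal E\subset(2,+\infty)$, and $\mathcal E$ contains every non-integer rational greater than $3$.*

(ii) *For each integer $k\ge1$, $\mathcal E$ contains $2+1/(2^{k+1}-1)$ and $2+2^{-k}$, and no number strictly between them.*

(iii) *The closure of $\mathcal E\cap(2,3)$ has Lebesgue measure zero and Hausdorff dimension one.*

*Proof.* (i) If $\alpha\notin\mathbb Z$, then $\operatorname{frac}(2^k\alpha)\ge\frac12$ for some $k$. So $\alpha\in\mathcal E$ forces $\alpha>2$. For $\alpha>3$, the inequalities in (1.2) always hold.

(ii) Write $\alpha=2+\gamma$. The largest value of $\operatorname{frac}(2^j\gamma)$ is $(1+\gamma)/2$ at the first endpoint and $\frac12$ at the second. Between the endpoints, $(1+\gamma)/2<2^k\gamma<1$.

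(iii) Put $\theta=(\alpha-1)/2\in(\frac12,1)$. The condition becomes $\operatorname{frac}(2^k\theta)\le\theta$ for all $k\ge1$. It passes to limits because $\operatorname{frac}$ is lower semicontinuous. It fails for almost every $\theta<1$ because almost every doubling orbit is dense.

Now fix an integer $s\ge2$. Consider the numbers $\theta$ whose binary expansion consists of $s$ ones, a zero, and then arbitrary blocks of length $s$ that end in zero. They satisfy $\operatorname{frac}(2^k\theta)\le1-2^{-s}\le\theta$ for all $k\ge1$. They form a self-similar set of dimension $1-1/s$, in which the rationals are dense. Letting $s\to\infty$ completes the proof. ∎

## 3. Properties of the value function $\varphi(\cdot)$

Throughout this section we make the following assumption.

**Assumption A.** There are a matrix $B$, a polyhedron $P\ni0$, and convex quadratic functions $q_1,\dots,q_l$ with $q_i(0)<0$ such that
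$$
\partial p(0)=\{Bv\mid v\in P,\ q_i(v)\le0,\ i=1,\dots,l\}.
$$

Polyhedral gauges satisfy Assumption A with $l=0$. More generally, it holds for
$$
p(x)=p_0(x)+\sum_{i=1}^l\|D_ix\|,
$$
where $p_0$ is a polyhedral gauge and the $D_i$ are arbitrary matrices. Indeed, in this case
$$
\partial p(0)=\Big\{v_0+\sum_iD_i^Tv_i\ \Big|\ v_0\in\partial p_0(0),\ \|v_i\|^2\le1\Big\}.
$$
It also holds for the latent group Lasso, for which $\partial p(0)$ is given by a bound on the Euclidean norm of each group.

Let $Q:=\{z\in\mathbb R^m\mid A^Tz\in\partial p(0)\}$. This set is closed, convex and semialgebraic. By [6, Propositions 3.2 and 3.3],
$$
y(\lambda)=\lambda\,\Pi_Q(b/\lambda),
$$
the functions $y(\cdot)$ and $\varphi$ are locally Lipschitz, and $\varphi$ is strictly increasing on $(0,\lambda_\infty]$. Since $\varphi=\|b\|$ beyond $\lambda_\infty$, we have $\varphi>0$ on $(0,+\infty)$.

It is convenient to work with the optimal value
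$$
d(\lambda):=\tfrac12\operatorname{dist}(b/\lambda,Q)^2 .
$$

**Lemma 3.1.** *For any semialgebraic gauge $p$ and any $\bar\lambda>0$, $\chi^\pm(d,\bar\lambda)=1+\chi^\pm(\varphi,\bar\lambda)$.*

*Proof.* Let $\nu=b/\lambda-\Pi_Q(b/\lambda)$. Then $d=\frac12\|\nu\|^2$ and $d'=-\langle\nu,b\rangle/\lambda^2$. Therefore
$$
\varphi(\lambda)^2=\|b-\lambda\nu\|^2=\|b\|^2+2\lambda^2\big(\lambda d(\lambda)\big)'.
$$
Differentiation lowers $\chi$ by one. The other operations preserve it, since $\bar\lambda>0$ and $\varphi(\bar\lambda)>0$. ∎

The set $Q$ is the projection onto the $z$-component of
$$
Z:=\{\zeta=(z,v)\mid A^Tz=Bv,\ v\in P,\ q_i(v)\le0,\ i=1,\dots,l\}.
$$
Write $Z=\{\zeta\mid g_i(\zeta)\le0,\ i=1,\dots,\bar l\}$, where $g_i(z,v)=q_i(v)$ for $i\le l$ and $g_i$ is affine for $i>l$. Note that $0\in Z$. There are constant matrices $M_i$, with $M_i=0$ for $i>l$, such that
$$
g_i(\zeta+e)=g_i(\zeta)+\langle\nabla g_i(\zeta),e\rangle+\|M_ie\|^2.\tag{3.1}
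$$

Fix $\bar\lambda>0$ and a sign, and put
$$
b(t):=b/(\bar\lambda\pm t),\qquad z(t):=\Pi_Q(b(t)).
$$
Then $z(t)=z(0)+O(t)$. We first show that the auxiliary variable can be chosen to move equally slowly.

**Lemma 3.2.** *There is a convergent Puiseux series $\zeta(t)=(z(t),v(t))$ such that $\zeta(t)\in Z$ for small $t$ and $\zeta(t)=\zeta(0)+O(t)$.*

*Proof.* Choose $\bar\zeta=(z(0),\bar v)\in Z$ and a semialgebraic selection $\hat\zeta(t)=(z(t),\hat v(t))\in Z$. Write
$$
\hat\zeta(t)=\bar\zeta+t\big(a(t)+h(t)\big),
$$
where $a$ is a finite sum of terms with negative exponents and $h$ is bounded. The $z$-component of $a$ is zero. For a fixed $\tau>0$, to be chosen, define
$$
\zeta(t):=\bar\zeta+t\big(a(\tau)+h(t)\big).
$$
Only feasibility needs to be checked. Constraints with $g_i(\bar\zeta)<0$ hold for small $t$. If $g_i(\bar\zeta)=0$, put $n_i=\nabla g_i(\bar\zeta)$. Feasibility of $\hat\zeta(t)$ gives
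$$
\langle n_i,a(t)+h(t)\rangle+t\,\|M_i(a(t)+h(t))\|^2\le0.\tag{3.2}
$$

If $\langle n_i,a(\cdot)\rangle\not\equiv0$, its absolute value tends to infinity, so by (3.2) it tends to $-\infty$. Choose $\tau$ so small that $\langle n_i,a(\tau)+h(t)\rangle\le-1$ for all such $i$ and all small $t$. These constraints then hold at $\zeta(t)$ for small $t$.

If $\langle n_i,a(\cdot)\rangle\equiv0$, replacing $a(t)$ by $a(\tau)$ leaves the first term of (3.2) unchanged. It does not increase the second term for small $t$, because either $M_ia(\cdot)\equiv0$ or $\|M_i(a(t)+h(t))\|\to\infty$. So these constraints hold as well. ∎

Split the series of Lemma 3.2 as
$$
\zeta(t)=\zeta^0(t)+e(t),
$$
where $\zeta^0$ collects the terms with integer exponents and is therefore analytic. Define $M_0(z,v):=z/\sqrt2$ and
$$
\beta_i:=\operatorname{ord}(M_ie),\qquad i=0,1,\dots,l.
$$
By Lemma 3.2, each $\beta_i$ is either $+\infty$ or a non-integer greater than $1$. Moreover, $\beta_0=\chi^\pm(y,\bar\lambda)$.

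The next proposition is the main step. Its proof rescales the coefficients of $\zeta$ according to their exponents modulo one, and compares the result with the optimal solution.

**Proposition 3.3.** *Let $\alpha:=\chi^\pm(\varphi,\bar\lambda)$. Then:*

(i) *$2\beta_0\ge1+\alpha$;*

(ii) *if $\alpha<+\infty$, then for every integer $k\ge0$ with $2^k\alpha\notin\mathbb Z$ there is $i\in\{0,\dots,l\}$ such that $2\beta_i\le1+\alpha$ and $\beta_i\equiv2^k\alpha\pmod1$.*

*Proof.* Let $\omega=1+\alpha$ if $\alpha$ is finite, and let $\omega$ be an arbitrary positive integer otherwise. By Lemma 3.1,
$$
d(\bar\lambda\pm t)=\pi(t)+ct^\omega+o(t^\omega),
$$
where $\pi$ is a polynomial and $c\ne0$ if $\alpha$ is finite. Define
$$
g_0(\zeta):=\tfrac12\|z-b(t)\|^2-\pi(t),
$$
suppressing its analytic dependence on $t$. Then (3.1) also holds for $i=0$, and
$$
\min_Zg_0=g_0(\zeta(t))=ct^\omega+o(t^\omega).\tag{3.3}
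$$
Put $I:=\{i\in\{0,\dots,l\}\mid2\beta_i\le\omega\}$.

*Step 1: weights.* By a *weight* we mean a function $R:\mathbb Q\to(0,+\infty)$ of period one, with finitely many values, such that $R(0)=1$ and
$$
R(\beta_i)^2<R(2\beta_i)\qquad\text{for all }i\in I.\tag{3.4}
$$
For example, the function equal to $1$ on $\mathbb Z$ and $\frac12$ elsewhere is a weight.

For a Puiseux series $f$, set
$$
f^R:=\sum_\beta R(\beta)f_\beta t^\beta.
$$
This operation preserves convergence, the order, and the sign of the leading coefficient. It is additive, fixes analytic functions, and commutes with multiplication by analytic functions. Hence, with $L_i:=g_i(\zeta^0)+\langle\nabla g_i(\zeta^0),e\rangle$, identity (3.1) gives
$$
g_i(\zeta)=L_i+\|M_ie\|^2,\qquad g_i(\zeta^R)=L_i^R+\|M_ie^R\|^2,\qquad 0\le i\le\bar l.\tag{3.5}
$$
If $\beta_i$ is finite and $\|M_ie\|^2$ has leading term $m_it^{2\beta_i}$, then $m_i>0$ and $\|M_ie^R\|^2$ has leading term $R(\beta_i)^2m_it^{2\beta_i}$.

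*Step 2: the rescaled arc is almost feasible.* Let $i\ge1$. Feasibility gives $L_i\le-\|M_ie\|^2\le0$, so $L_i^R\le0$. Thus $\zeta^R$ satisfies all the affine constraints. If $i\le l$ and $i\notin I$, then $g_i(\zeta^R)\le o(t^\omega)$.

If $i\in I$, then either $\operatorname{ord}L_i<2\beta_i$, or $\operatorname{ord}L_i=2\beta_i$ and the leading coefficient of $L_i$ is at most $-m_i$. In both cases, (3.4) and (3.5) give $g_i(\zeta^R)<0$ for small $t$.

Since $0\in Z$ and $g_i(0)<0$ for $1\le i\le l$, convexity yields $(1-\delta(t))\zeta^R(t)\in Z$ for some $0\le\delta(t)=o(t^\omega)$. The arc $\zeta^R$ is bounded, so this correction changes $g_0$ by $o(t^\omega)$. By (3.3), every weight satisfies
$$
g_0(\zeta^R)\ge ct^\omega+o(t^\omega).\tag{3.6}
$$

*Step 3: proof of* (i). Suppose that $2\beta_0<\omega$. By (3.3) and (3.5), $L_0$ has leading term $-m_0t^{2\beta_0}$. For any weight, $g_0(\zeta^R)$ then has the negative leading term
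$$
m_0\big(R(\beta_0)^2-R(2\beta_0)\big)t^{2\beta_0},
$$
which contradicts (3.6). Hence $2\beta_0\ge\omega$. This proves (i), including the case $\alpha=+\infty$.

*Step 4: no weight exceeds one at $\alpha$.* Let $\alpha$ be finite. By Step 3, $\|M_0e\|^2=\kappa t^\omega+o(t^\omega)$ with $\kappa\ge0$, and so $L_0=(c-\kappa)t^\omega+o(t^\omega)$. If $\kappa>0$, then $2\beta_0=\omega$ and $R(\beta_0)^2<R(\omega)=R(\alpha)$. Whether or not $\kappa$ is zero, we obtain
$$
g_0(\zeta^R)\le\big(R(\alpha)(c-\kappa)+R(\alpha)\kappa\big)t^\omega+o(t^\omega).
$$
Together with (3.6), this gives $c\le R(\alpha)c$. The example in Step 1 has $R(\alpha)=\frac12$, and $c\neq0$, so $c<0$. Consequently,
$$
R(\alpha)\le1\quad\text{for every weight }R.\tag{3.7}
$$

*Step 5: proof of* (ii). Suppose that (ii) fails, and let $K$ be the least $k$ for which it fails. The classes of $\alpha,2\alpha,\dots,2^K\alpha$ modulo one are nonzero. They are also distinct, since a repetition would make $2^K\alpha$ congruent to an earlier term. Define
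$$
R(\beta):=\begin{cases}1&\text{if }\beta\in\mathbb Z,\\ 2^{3^k}&\text{if }\beta\equiv2^k\alpha\pmod 1,\ 0\le k\le K,\\ \frac12&\text{otherwise.}\end{cases}
$$
Let $i\in I$. If $\beta_i\equiv2^k\alpha$ with $k\le K$, then $k<K$ by the choice of $K$, and $R(2\beta_i)=R(\beta_i)^3>R(\beta_i)^2$. Otherwise $R(\beta_i)^2=\frac14<R(2\beta_i)$. Thus $R$ is a weight with $R(\alpha)=2$, contradicting (3.7). ∎

**Theorem 3.4.** *Let Assumption A hold and let $\bar\lambda>0$. Then:*

(i) *every finite first fractional exponent $\alpha$ of $\varphi$ at $\bar\lambda$ belongs to $\mathcal E$ and satisfies $\alpha\ge2+2^{-l-1}$;*

(ii) *$\varphi$ is piecewise $C^2$ near $\bar\lambda$ and strongly semismooth at $\bar\lambda$;*

(iii) *$y(\cdot)$ is $\frac12$-order semismooth at $\bar\lambda$.*

*Proof.* The exponent $\alpha$ is rational, and $\alpha>1$ because $\varphi$ is locally Lipschitz. The inequality in (1.2) is therefore trivial when $2^k\alpha\in\mathbb Z$. Otherwise, take $i$ from Proposition 3.3(ii). Since $\beta_i>1$,
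$$
\operatorname{frac}(2^k\alpha)=\operatorname{frac}(\beta_i)\le\beta_i-1\le\frac{\alpha-1}2 .
$$
Hence $\alpha\in\mathcal E$, and in particular $\alpha>2$.

The same proposition shows that $\operatorname{frac}(2^k\alpha)$ takes at most $l+1$ nonzero values. If $0<\alpha-2<2^{-l-1}$, the indices $k=0,\dots,l+1$ would give $l+2$ such values. This proves (i).

Part (ii) follows from Lemma 2.1. Proposition 3.3(i) gives $\chi^\pm(y,\bar\lambda)>\frac32$, so (iii) follows from the same lemma. ∎

**Remark 3.5.** Fractional exponents require auxiliary variables. If $B$ is the identity, as it is for disjoint groups, then $v=A^Tz$ and $\beta_i\ge\beta_0\ge(1+\alpha)/2$ for all $i$. For finite $\alpha$, Proposition 3.3(ii) would give $(1+\alpha)/2\equiv\alpha\pmod1$, which forces $\alpha\in\mathbb Z$. This is why the groups in the next section overlap.

**Remark 3.6.** Assumption A cannot be relaxed to second-order cone representability. Let $r\in(1,2)$ be rational, and let $p$ be the norm on $\mathbb R^2$ dual to $\|\cdot\|_r$. Take $A^Tz=(z_1,z_2-z_1)$ and $b=(1,1)$, and put $h=1-z_1$, $w=z_2-z_1$. Then
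$$
\|z-(1+t)b\|^2-t^2=2th+h^2+(w-h-t)^2,
$$
and $h\ge|w|^r/r$ on $Q$. Considering the cases $w\ge t/2$ and $w<t/2$ shows that the minimum over $Q$ is at least $t^{1+r}/C$. The feasible choice $w=t$, $h=t^r$ gives a matching upper bound. By Lemma 3.1, $\chi^-(\varphi,1)=r<2$.

## 4. Overlapping group Lasso problems with prescribed exponents

### 4.1. The exponents of the value function

We now prove the converse of Theorem 3.4(i).

**Theorem 4.1.** *Let $\alpha\in\mathcal E$, $b=(2,1,1)$ and $\varrho=\sqrt3$. There are an integer matrix $A\in\mathbb R^{3\times n}$ and a norm*
$$
p(x)=\sum_{G\in\mathcal G}\|x_G\|,\qquad |G|\le3\ \text{ for all }G\in\mathcal G,
$$
*such that $\lambda^*=1$ and $\chi^-(\varphi,1)=\alpha$.*

*Proof.* *Step 1: a finite chain of exponents.* Let $\sigma_0=\alpha$ and
$$
\sigma_{j+1}=\begin{cases}\sigma_j-1&\text{if }\sigma_j\ge2,\\ 2\sigma_j-1&\text{if }1\le\sigma_j<2.\end{cases}
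$$
Call the index $j$ *linear* in the first case and *quadratic* in the second. The index $0$ is linear. For quadratic $j$, we have $\sigma_j=1+\operatorname{frac}(2^k\alpha)$ for some $k\ge0$, so (1.2) gives $\sigma_{j+1}\le\alpha$. Therefore
$$
1\le\sigma_j\le\alpha\quad\text{for all }j.\tag{4.1}
$$

The $\sigma_j$ have a common denominator, so the sequence is eventually periodic. Each period contains a quadratic index. Choose quadratic indices $J$ and $N\ge J+2$ with $\sigma_J=\sigma_N$. On $\{0,\dots,N\}$, define
$$
j^+:=j+1\quad(j<N),\qquad N^+:=J+1.
$$
Then $j^+\ne j$. Moreover, $1+\sigma_{j^+}$ equals $\sigma_j$ for linear $j$ and $2\sigma_j$ for quadratic $j$.

*Step 2: the instance.* The coordinates of $x$ are $x_0,\dots,x_N$, one coordinate $\hat x_j$ for each quadratic $j\le N$, and two more coordinates $x'$ and $x''$. Let
$$
p(x):=\|(x',x'')\|+\sum_{j\text{ linear}}\|(x_j,x_{j^+})\|+\sum_{j\text{ quadratic}}\|(x_j,x_{j^+},\hat x_j)\|.
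$$
For $z\in\mathbb R^3$, put
$$
w:=z_2-z_1,\qquad X_0:=z_3-z_1,\qquad r:=1-z_1^2-w^2.
$$
Define $A$ by
$$
\langle A^Tz,x\rangle=z_1\Big(x'+\sum_{j\text{ linear}}x_j+\sum_{j\text{ quadratic}}\hat x_j\Big)+w\Big(x''+\sum_{j=0}^Nx_{j^+}\Big)+X_0x_0.\tag{4.2}
$$

A point $z$ lies in $Q$ exactly when $A^Tz$ is a sum of vectors of norm at most one, one supported on each group. The vector on the first group must be $(z_1,w)$. Write the vector on group $j$ as $(z_1+X_j,\,w-Y_j)$ if $j$ is linear, and as $(X_j,\,w-Y_j,\,z_1)$ if $j$ is quadratic. Matching coordinates in (4.2) shows that $z\in Q$ if and only if $r\ge0$ and there are real numbers $X_1,\dots,X_N,Y_0,\dots,Y_N$ with
$$
X_j=\sum_{i:\ i^+=j}Y_i\qquad(1\le j\le N),\tag{4.3}
$$
$$
2z_1X_j+X_j^2\le r+2wY_j-Y_j^2\qquad(j\text{ linear}),\tag{4.4}
$$
$$
X_j^2\le r+2wY_j-Y_j^2\qquad(j\text{ quadratic}).\tag{4.5}
$$
Explicitly, (4.3) says that $Y_J+Y_N=X_{J+1}$ and that $Y_j=X_{j+1}$ for $j\notin\{J,N\}$.

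Since $(1,1,1)\in Q\subset\{z\mid z_1\le1\}$, we have $\Pi_Q(b)=(1,1,1)$. Thus $\varphi(1)=\sqrt3$ and $\lambda^*=1$. The remaining standing assumptions hold because $p$ is a norm and $A^Tb\ne0$.

*Step 3: an analytic comparison problem.* With $s=1+t$,
$$
\tfrac12\|z-sb\|^2=F_t(z_1,w)-(s-z_1)X_0+\tfrac12X_0^2,\tag{4.6}
$$
where
$$
F_t(z_1,w):=\tfrac12\big[(z_1-2s)^2+(z_1+w-s)^2+(z_1-s)^2\big].
$$
Consider minimizing $F_t$ over the disk $r\ge0$. At $t=0$, the system
$$
\nabla F_t(z_1,w)+\mu\,(z_1,w)=0,\qquad r=0
$$
has the solution $(z_1,w,\mu)=(1,0,1)$. Its Jacobian there is nonsingular, since $\nabla^2F_0+I$ is positive definite and $\nabla r\ne0$. So it has an analytic solution $(\bar z_1(t),\bar w(t),\mu(t))$ for small $t$.

The equation $r=0$ gives $\bar z_1=1+O(t^2)$. The equation $\bar z_1+(1+\mu)\bar w=s$ then gives $\bar w=t/2+O(t^2)$. Let $\bar F(t):=F_t(\bar z_1,\bar w)$, which is analytic. The function $F_t-\frac\mu2r$ is strongly convex with modulus at least $\mu$ and is stationary at $(\bar z_1,\bar w)$. Hence
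$$
F_t(z_1,w)\ge\bar F(t)+\tfrac\mu2r+\tfrac\mu2(w-\bar w)^2.\tag{4.7}
$$

Define
$$
\Delta(t):=\bar F(t)-\tfrac12\operatorname{dist}(sb,Q)^2=\bar F(t)-d\big(1/(1+t)\big).
$$
We will show that $\Delta\asymp t^{1+\alpha}$. This gives $\chi^-(d,1)=1+\alpha$, and the theorem then follows from Lemma 3.1.

*Step 4: the lower bound.* Take $(z_1,w)=(\bar z_1,\bar w)$, so that $r=0$ and $w\ge t/3$ for small $t$. Let $\varepsilon=18^{-2N}/6$ and
$$
X_j=\varepsilon\,18^j\,t^{\sigma_j},\qquad 0\le j\le N.
$$
Set $Y_J=Y_N=X_{J+1}/2$ and $Y_j=X_{j+1}$ otherwise. Then (4.3) holds and $0\le Y_j\le w$, so
$$
2wY_j-Y_j^2\ge wY_j\ge tX_{j^+}/6.
$$
For linear $j$,
$$
2z_1X_j+X_j^2\le3X_j=tX_{j^+}/6.
$$
For quadratic $j$,
$$
X_j^2\le\varepsilon t^{2\sigma_j}/6\le tX_{j^+}/6.
$$
The corresponding point $z$ therefore belongs to $Q$. By (4.6),
$$
\Delta\ge tX_0-\tfrac12X_0^2\ge\tfrac\varepsilon2\,t^{1+\alpha}.
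$$

*Step 5: the upper bound.* Now let $z=\Pi_Q(sb)$, with any $X_j,Y_j$ satisfying (4.3)–(4.5). Nonexpansiveness gives $z=(1,1,1)+O(t)$. Thus $w$ and $X_0$ are $O(t)$, and $t\le s-z_1\le Ct$. Since $\Delta>0$, (4.6) and (4.7) imply that $X_0>0$ and
$$
\Delta+r+(w-\bar w)^2\le CtX_0.\tag{4.8}
$$
In particular, $r=O(t^2)$. Inequality (4.4) for $j=0$ gives $2z_1X_0\le r+w^2=O(t^2)$. Using (4.8) again, we get $w=t/2+O(t^{3/2})$. We may therefore assume that $t/3\le w\le t$ and $z_1\ge\frac12$.

Put
$$
\xi_j:=\max\{X_j,0\}\,t^{-\sigma_j},\qquad H:=\max\{1,\xi_0,\dots,\xi_N\}.
$$
By (4.8), $r\le CHt^{1+\alpha}$. The indices $J$ and $N$ are quadratic, so (4.5) gives
$$
Y_J,\ Y_N\ge-\frac r{2w}\ge-CHt^\alpha .
$$
Combining this with (4.3) and (4.1), we find that $Y_j\le CHt^{\sigma_{j^+}}$ for every $j$.

For quadratic $j$, (4.5) and (4.1) now give $X_j^2\le CHt^{1+\sigma_{j^+}}=CHt^{2\sigma_j}$. Thus
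$$
\xi_j\le C\sqrt H.\tag{4.9}
$$
For linear $j$, we have $Y_j=X_{j+1}$, and (4.4) gives
$$
\xi_j\le rt^{-\sigma_j}+2\xi_{j+1}\le CtH+2\xi_{j+1}.\tag{4.10}
$$
Downward induction from the quadratic index $N$ yields $H\le C(\sqrt H+tH)$. Hence $H$ is bounded as $t\downarrow0$. Therefore $X_0=O(t^\alpha)$, and (4.8) gives $\Delta=O(t^{1+\alpha})$. ∎

Theorems 3.4 and 4.1 together answer the question of the introduction.

**Corollary 4.2.** *The set of all finite first fractional exponents of $\varphi$, taken over all overlapping group Lasso instances, is $\mathcal E$. The same set is obtained over all instances satisfying Assumption A.*

In particular, $\varphi$ need not be piecewise $C^3$. For $\alpha=2+2^{-k}$, one can take $J=k+2$ and $N=k+4$, which gives $k+6$ groups. So with $l\ge7$ groups, the smallest possible exponent lies between $2+2^{-l-1}$ and $2+2^{6-l}$.

### 4.2. The smoothness of the residual

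The nondegeneracy arguments of [6, Proposition 3.5] and [8, Proposition 5] obtain strong semismoothness of $\varphi$ from that of $y(\cdot)$. The next result shows that Theorem 3.4(ii) cannot be reached in this way, and that the order $\frac12$ in Theorem 3.4(iii) is optimal.

**Proposition 4.3.** *For every $\gamma\in(\frac12,1]$, there is an overlapping group Lasso instance with four observations for which $y(\cdot)$ is not $\gamma$-order semismooth at $\lambda^*$.*

*Proof.* Let $k\ge2$ and $\alpha=2+1/(2^k-1)$. In Step 1 above, the indices $1,\dots,k$ are quadratic, with
$$
\sigma_j=1+\frac{2^{j-1}}{2^k-1}\quad(1\le j\le k),\qquad 2\sigma_k=1+\alpha.
$$
Modify Step 2 as follows. Keep the group $(x',x'')$ and the groups $j=0,\dots,k-1$, with $j^+=j+1$, and restrict the sums in (4.2) to these indices. Add a fourth observation with $b_4=0$, and add the term $-z_4x_k$ to (4.2).

Put $X_k:=z_4$. The set $Q$ is now described by $r\ge0$ and by (4.4)–(4.5) for $j<k$, with $Y_j=X_{j+1}$. The objective (4.6) acquires the term $\frac12X_k^2$. We still have $\lambda^*=1$ for $\varrho=\sqrt3$.

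Use the numbers $X_j$ of Step 4 with $N=k$. The extra term equals $\frac{\varepsilon}{12}t^{1+\alpha}$, so $\Delta\ge\frac\varepsilon3t^{1+\alpha}$.

In Step 5, the left-hand side of (4.8) acquires the term $X_k^2$. This gives $X_k^2\le CHt^{2\sigma_k}$, which is (4.9) for $j=k$. The bounds (4.9)–(4.10) for $j<k$ follow as before, now directly from $Y_j=X_{j+1}$. So at $z=\Pi_Q(sb)$, all the $\xi_j$ are bounded and $r=O(t^{1+\alpha})$.

The lower bound on $\Delta$ and (4.8) show that $\xi_0$ is bounded away from zero. Since $2\sigma_j<1+\alpha$ for $1\le j<k$, (4.10) and (4.5) give
$$
\xi_0\le o(1)+2\xi_1,\qquad \xi_j^2\le o(1)+2\xi_{j+1}\quad(1\le j<k).
$$
Hence $\xi_k$ is also bounded away from zero, and $z_4\asymp t^{\sigma_k}$. It follows that
$$
\chi^-(y,1)\le\sigma_k=\frac32+\frac1{2(2^k-1)}.
$$
For large $k$ this is less than $1+\gamma$, and Lemma 2.1(i) completes the proof. ∎

## 5. The secant method for (CP)

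The secant iteration for (1.1) is
$$
\lambda_{k+1}=\lambda_k-\frac{\lambda_k-\lambda_{k-1}}{\varphi(\lambda_k)-\varphi(\lambda_{k-1})}\big(\varphi(\lambda_k)-\varrho\big).\tag{5.1}
$$
We combine Theorem 3.4 with two known results.

First, every element of $\partial\varphi(\lambda)$ is positive for $\lambda\in(0,\lambda_\infty)$. This is [8, Theorem 2], which holds for the function $\lambda\mapsto\|\Pi_{\lambda Q}(b)\|$ with any closed convex set $Q\ni0$.

Second, suppose that $\varphi$ is strongly semismooth at $\lambda^*$ and that both one-sided derivatives are positive. Then (5.1) converges locally 3-step Q-quadratically, and its R-order is at least $(1+\sqrt5)/2$ if $\partial\varphi(\lambda^*)$ is a singleton. These are [6, Propositions 5.1 and 5.2], which build on Potra, Qi, and Sun [11]. Under the same hypotheses, the bisection-safeguarded method of [6] converges globally with the same 3-step rate [6, Theorem 5.5].

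**Theorem 5.1.** *Let Assumption A hold. For distinct starting points sufficiently close to $\lambda^*$, iteration (5.1) either terminates at $\lambda^*$ or converges to it with*
$$
|\lambda_{k+3}-\lambda^*|=O(|\lambda_k-\lambda^*|^2).
$$
*If $\varphi$ is differentiable at $\lambda^*$, the R-order is at least $(1+\sqrt5)/2$. The safeguarded method of [6] attains the 3-step Q-quadratic rate from every admissible initialization.*

*Proof.* Theorem 3.4(ii) gives strong semismoothness, and [8, Theorem 2] gives positive one-sided derivatives. Both one-sided restrictions of $\varphi$ are $C^2$ up to $\lambda^*$. If $\varphi$ is differentiable at $\lambda^*$, it is therefore $C^1$ nearby and $\partial\varphi(\lambda^*)$ is a singleton. The quoted results now apply. ∎

In particular, Theorem 5.1 covers the group Lasso penalty tested numerically in [6, Section 7.3], with no rank or uniqueness condition on the data.

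## 6. Conclusion

We have determined the first fractional exponents of the level-set value function for the overlapping group Lasso and for all gauges satisfying Assumption A. They are the non-integer rationals $\alpha$ whose doubling orbit modulo one stays in $[0,(\alpha-1)/2]$. As a result, the value function is always piecewise $C^2$, and the secant method keeps the 3-step Q-quadratic rate known in the polyhedral case.

Two questions remain open. One is to find which exponents in $\mathcal E$ occur for a fixed overlap pattern, such as isotropic total variation on a planar grid. The other is to describe the full set of first fractional exponents of the residual $y(\cdot)$, whose infimum we have shown to be $3/2$.

## References

[1] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

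[3] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

[4] R. Chen, J. Ma, and D. F. Sun, *On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone*, arXiv:2509.03977.

[5] B. Gebken, K. Bieker, and S. Peitz, *On the structure of regularization paths for piecewise differentiable regularization terms*, arXiv:2111.06775.

[6] Q. Li, D. F. Sun, and Y. Yuan, *An efficient sieving based secant method for sparse optimization problems with least-squares constraints*, arXiv:2308.07812.

[7] X. Li, D. F. Sun, and K.-C. Toh, *On efficiently solving the subproblems of a level-set method for fused lasso problems*, SIAM J. Optim., 28 (2018), pp. 1842–1866.

[8] C. Ma, J. Ma, and D. F. Sun, *A level set method with secant iterations for the least-squares constrained nuclear norm minimization*, arXiv:2603.12812.

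[9] J. Nilsson, *On numbers badly approximable by dyadic rationals*, Israel J. Math., 171 (2009), pp. 93–110.

[10] W. Parry, *On the $\beta$-expansions of real numbers*, Acta Math. Acad. Sci. Hungar., 11 (1960), pp. 401–416.

[11] F. A. Potra, L. Qi, and D. F. Sun, *Secant methods for semismooth equations*, Numer. Math., 80 (1998), pp. 305–324.

[12] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[13] M. Urbański, *On Hausdorff dimension of invariant sets for expanding maps of a circle*, Ergodic Theory Dynam. Systems, 6 (1986), pp. 295–309.

[14] S. Vaiter, C.-A. Deledalle, J. Fadili, G. Peyré, and C. Dossal, *The degrees of freedom of partly smooth regularizers*, arXiv:1404.5557.

[15] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, 31 (1994), pp. 1–12.
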